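# Optimal Orthonormal Block Kernels for Gaussian Mixtures with Side Information: Single-Letter Formulas for Identifiable Classes and for Low Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the least mean-squared error achievable by projection design when a signal and its side information follow a joint Gaussian mixture model (GMM). A long block of independent patches is measured by one kernel with orthonormal rows. If the side information identifies the mixture class, the optimum at every measurement rate and noise level is given by a single-letter formula. It is attained asymptotically by filtering each patch and then mixing the patches at random. For an arbitrary joint GMM, a second formula gives the exact leading low-noise term at every rate above the phase transition. Both results cover side information at the decoder only and at both ends. Under the looser trace constraint, with class-identifying side information at the decoder, we find the error floor exactly and locate the noisy optimum within a factor of two in the number of measurements.

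*Index Terms*— Kernel design, side information, compressive sensing, Gaussian mixture models, noise sensitivity.

## I. INTRODUCTION

Compressive sensing recovers a signal from a small number of linear measurements. When the signal distribution is known, the measurements can be designed for it. The decoder may also hold a correlated signal, called *side information*, which changes the directions worth measuring. An encoder that cannot see the side information must choose one kernel for all of its values.

Chen, Renna and Rodrigues [1] studied this problem for a single draw from a joint GMM, building on [2], [3]. They located, to within one, the number of measurements at which the low-noise error vanishes. Their bounds are the same for random and designed kernels, with or without side information at the encoder. Their experiments nevertheless show large gains from design, which those bounds do not quantify.

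The optimal kernel is known for a single Gaussian [2]. For mixtures, earlier work gives optimality conditions and numerical searches [4], [5]. Wu and Verdú [6] formulated the design problem for long blocks of independent samples. They found the phase transition for scalar discrete-continuous sources and noted that no general formula for the optimal distortion was known. For scalar random erasures, frames that behave like random orthogonal ones are conjectured in [7] to be optimal. For vector patches, random kernels can be far from optimal.

The question addressed here is:

- *What is the smallest error that a kernel can achieve on GMM signals with side information, and which kernels achieve it?*

We answer it for long blocks and orthonormal rows in two regimes. Theorem 1 covers all rates and noise levels when the side information identifies the class. Theorem 2 covers every joint GMM at low noise above the phase transition. The formulas resemble the Wyner–Ziv theorem [8]: they optimize a test channel for one patch, with degrees of freedom in place of mutual information.

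The converse starts from a trace identity used for multiuser receivers [9], [10]. The new step is that its matrix form, together with independence across patches, turns every kernel into a feasible test channel. Achievability uses a one-sided version of the expected-projection estimates of [11], [12], and follows their leave-one-out approach. Unknown classes are handled by a list search of the kind used in [13].

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\dagger$ is the pseudoinverse, and $\preceq$ is the semidefinite order. Logarithms are natural. "With high probability" (w.h.p.) refers to growing block length with all other parameters fixed.

## II. MODEL

A patch $x\in\mathbb R^n$ and its side information $s$ are jointly Gaussian given a class $C$. The class takes $J$ values, each with positive probability. Given $C=c$ and $s$, the patch is Gaussian with a mean $\mu_c(s)$, affine in $s$, and a covariance $\Sigma_c$ that does not depend on $s$. Write

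$$\Sigma_c=U_c\Lambda_cU_c^T,\qquad r_c=\operatorname{rank}\Sigma_c,\qquad \bar r=\mathbb E\,r_C,$$

where $U_c$ has orthonormal columns and $\Lambda_c\succ0$. In the notation of [1], $r_c=r_{\mathbf x}^{(i,k)}-r_{\mathbf x_2}^{(i,k)}$. We assume $\bar r>0$ and let $\lambda_*$ be the least positive eigenvalue among the $\Sigma_c$.

The side information *identifies the class* if $H(C|s)=0$. This holds, for example, when the class-conditional supports of $s$ are distinct affine subspaces.

Take $N$ independent copies $(x_i,s_i,C_i)$ and stack the patches into $\mathbf x$. The measurements are

$$y=\Phi\mathbf x+\sigma w,\qquad \Phi\Phi^T=I_m,\qquad m\le RN, \tag{1}$$

where $w$ is standard Gaussian and $R$ is the rate in measurements per patch. The decoder knows $y$, $\Phi$ and all the $s_i$. There are two scenarios:

1. In scenario $\mathrm d$, the kernel is fixed.
2. In scenario $\mathrm{ed}$, the kernel may depend on $s_1,\dots,s_N$.

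For $e\in\{\mathrm d,\mathrm{ed}\}$, let $D_e^{(N)}(R,\sigma^2)$ be the infimum over kernels of the minimum mean-squared error (MMSE) per patch. Concatenating kernels shows that $ND_e^{(N)}$ is subadditive, so

$$D_e(R,\sigma^2)=\lim_N D_e^{(N)}(R,\sigma^2)=\inf_N D_e^{(N)}(R,\sigma^2).$$

Concatenation also shows that $D_e$ is convex in $R$.

Randomizing the kernel does not lower these values. Neither does relaxing orthonormality to $\|\Phi\|\le1$. Such a kernel equals $B\Phi_0$, with $\Phi_0$ orthonormal and $\|B\|\le1$, so its output can be simulated from that of $\Phi_0$. The looser constraint $\operatorname{tr}\Phi\Phi^T\le m$ used in [1] is treated in Theorem 3.

## III. OPTIMAL KERNEL ANALYSIS

For an $n\times n$ filter $A$, consider the test channel $A(x+\sigma w')+g$, where $w'$ and $g$ are independent standard Gaussian vectors. For an input covariance $\Sigma$, put

$$S=\Sigma+\sigma^2I,\qquad K=A^T(I+ASA^T)^{-1}A,$$

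$$d(\Sigma,A)=\operatorname{tr}(\Sigma-\Sigma K\Sigma),\qquad \rho(\Sigma,A)=\operatorname{tr}(SK). \tag{2}$$

Here $d$ is the MMSE of the test channel and $\rho$ is its number of degrees of freedom. Define

$$F_e(R,\sigma^2)=\inf\{\mathbb E\,d(\Sigma_C,A):\ \mathbb E\,\rho(\Sigma_C,A)\le R\}. \tag{3}$$

The infimum is over random filters. In scenario $\mathrm d$, $A$ is independent of $(C,s)$. In scenario $\mathrm{ed}$, it is conditionally independent of $C$ given $s$. Mixing filters shows that $F_e$ is convex in $R$, and hence continuous for $R>0$. In scenario $\mathrm d$, (3) is the lower convex envelope of a planar set, so filters taking two values suffice.

**Theorem 1.** *Consider model (1) with $R>0$, $\sigma\ge0$ and $e\in\{\mathrm d,\mathrm{ed}\}$. For every joint GMM and every $N$,*

$$D_e^{(N)}(R,\sigma^2)\ge F_e(R,\sigma^2).$$

*If the side information identifies the class, then*

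$$D_e(R,\sigma^2)=F_e(R,\sigma^2).$$

*In that case the optimum is approached by orthonormalizing the rows of $Z\operatorname{diag}(A_1,\dots,A_N)$, where $Z$ is a standard Gaussian matrix and the filters $A_i$ are drawn from near-minimizers of (3).*

*Proof:* See the Appendix. ∎

For $\sigma>0$, the matrix $T=\sigma^2A^T(I+\sigma^2AA^T)^{-1}A$ ranges over $0\preceq T\prec I$. With $\Sigma=U\Lambda U^T$ and $W_\sigma=(\sigma^2\Lambda^{-1}+U^TTU)^{-1}$, the matrix inversion lemma gives

$$K=T^{1/2}(\sigma^2I+T^{1/2}\Sigma T^{1/2})^{-1}T^{1/2}=\sigma^{-2}(T-TUW_\sigma U^TT), \tag{4}$$

$$d=\sigma^2\operatorname{tr}W_\sigma,\qquad \rho=\operatorname{tr}T+\operatorname{tr}\big[W_\sigma U^T(T-T^2)U\big]. \tag{5}$$

These expressions extend continuously to $0\preceq T\preceq I$. A projector $T$ corresponds to measuring each patch separately, at rate $\operatorname{tr}T$. Other choices of $T$ are realized by mixing patches, and the last term in (5) is the additional rate that mixing costs.

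Setting $\sigma=0$ in $W_\sigma$ leads to the definitions

$$z(U,T)=\operatorname{tr}(U^TTU)^{-1},\qquad \varrho(U,T)=\operatorname{tr}T+\operatorname{tr}\big[(U^TTU)^{-1}U^T(T-T^2)U\big],$$

$$\zeta_e(R)=\inf\{\mathbb E\,z(U_C,T):\ \mathbb E\,\varrho(U_C,T)\le R\}. \tag{6}$$

Here $0\prec T\preceq I$ is random and obeys the same independence condition as $A$. Traces of empty matrices are zero. The difference $\varrho(U_c,T)-r_c$ is the trace of $T-TU_c(U_c^TTU_c)^{-1}U_c^TT\succeq0$, so $\varrho\ge r_c$.

The choice $T=tI$ corresponds to a random kernel. For $\bar r<R\le n$, it gives

$$\zeta_e(R)\le\frac{\bar r(n-\bar r)}{R-\bar r}. \tag{7}$$

The right side is the familiar noise amplification of random orthonormal kernels [7]. On $(\bar r,\infty)$, the function $\zeta_e$ is finite and convex, and hence continuous.

**Theorem 2.** *Consider model (1) with any joint GMM and $e\in\{\mathrm d,\mathrm{ed}\}$. Then $D_e(R,\sigma^2)\to0$ as $\sigma\to0$ if and only if $R\ge\bar r$. For every $R>\bar r$,*

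$$\lim_{\sigma\to0}\frac{D_e(R,\sigma^2)}{\sigma^2}=\zeta_e(R). \tag{8}$$

*Proof:* See the Appendix. ∎

The threshold $\bar r$ is the expected counterpart of the information-dimension threshold in [6]. The main content is (8), which quantifies the low-noise benefit of design and of encoder side information. It does not require the class to be identifiable, and it includes the case of no side information.

The next statement shows when withholding side information from the encoder costs nothing.

**Corollary 1.** *In model (1), let $\sigma>0$ and suppose that the side information identifies the class. Fix a positive threshold that is not an eigenvalue of any $\Sigma_c$. Let $V_c$ be spanned by the eigenvectors of $\Sigma_c$ with eigenvalues above it, and suppose $R=\mathbb E\dim V_C>0$. Then $D_{\mathrm{ed}}(R,\sigma^2)$ equals the error obtained by measuring $V_C$ in each patch. Moreover, $D_{\mathrm d}(R,\sigma^2)=D_{\mathrm{ed}}(R,\sigma^2)$ if and only if all the $V_c$ coincide.*

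*Proof:* See the Appendix. ∎

Outside these regimes we have approximate results. Let $D^{\mathrm{tr}}$ be defined like $D_{\mathrm d}$, but under the constraint $\operatorname{tr}\Phi\Phi^T\le m$. Let $d_0,\rho_0$ denote (2) evaluated at zero noise. For $A$ independent of $(C,s)$, set

$$L(R,\sigma^2)=\inf\{\mathbb E\,d_0:\ \mathbb E\,\rho_0\le R,\ \ \sigma^2\,\mathbb E\|A\|_F^2\le R\}.$$

**Theorem 3.** *Let $R>0$.*

*(a) For any joint GMM, either scenario, and any $\kappa>0$ and $t\ge1$ with $\log t+1/t-1\ge2H(C|s)/\kappa$,*

$$D_e(R+\kappa,0)\le t\,F_e(R,0)\le t\,D_e(R,0).$$

*(b) If the side information identifies the class, then $\lim_{\sigma\to0}D^{\mathrm{tr}}(R,\sigma^2)=F_{\mathrm d}(R,0)$. Under the same assumption, for every $\sigma>0$,*

$$D^{\mathrm{tr}}(2R,\sigma^2)\le L(R,\sigma^2)\le D^{\mathrm{tr}}(R,\sigma^2).$$

*Proof:* See the Appendix. ∎

## IV. EXAMPLES

### IV-A. Two lines in the plane

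Take two equally likely classes with $U_\pm=(\cos\theta,\pm\sin\theta)^T$, where $0<\theta\le\pi/4$. For $1<R\le2$,

$$\zeta_{\mathrm d}(R)=1+(2-R)\tan^2\theta.$$

To see this, put $a=\tan^2\theta\le1$ and let $t_1\ge t_2$ be the eigenvalues of a fixed $T$. The Cayley–Hamilton theorem gives $\varrho=1+t_1t_2z$. Jensen's inequality gives $\mathbb Ez\ge(1+a)/(t_1+at_2)$. Hence

$$\mathbb E[z+a(\varrho-1)]\ge(1+a)\frac{1+at_1t_2}{t_1+at_2}\ge1+a,$$

because $(1-t_1)(1-at_2)\ge0$. Equality holds for $T=\operatorname{diag}(1,t)$, and these matrices cover all rates in $(1,2]$.

The random-kernel value (7) is $1/(R-1)$, so the gain from design is unbounded as $R\downarrow1$. If the side information identifies the class, then $\zeta_{\mathrm{ed}}=1$. Giving it to the encoder therefore gains at most a further factor of two.

### IV-B. At most one active coordinate

Let $U_C$ be the $j$-th coordinate vector with probability $p_j>0$, for $j=1,\dots,n$. Let $\Sigma_C=0$ with the remaining probability $1-\bar r>0$. For $\bar r<R\le1$,

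$$\zeta_{\mathrm d}(R)=\frac{(1-\bar r)\big(\sum_j\sqrt{p_j}\big)^2}{R-\bar r}.$$

Indeed, $\mathbb E\varrho\ge\bar r+(1-\bar r)\mathbb E\operatorname{tr}T$, and Cauchy–Schwarz gives $\mathbb Ez\ge(\sum_j\sqrt{p_j})^2/\mathbb E\operatorname{tr}T$. Both become equalities as $T$ approaches $tvv^T$, where $v$ is a unit vector with $v_j^2\propto\sqrt{p_j}$.

The optimal design thus reduces each patch to one number and then mixes these numbers. For equal $p_j$, $n=64$ and $\bar r=0.9$, it improves on (7) by 9.9 dB. Fixed kernels that treat patches separately have an error floor at every $R<1$.

## V. CONCLUSIONS

For long blocks and orthonormal rows, kernel design reduces to an optimization over filters for a single patch. The reduction is exact at all noise levels when the side information identifies the class. For every joint GMM, it is exact to leading order at low noise above the phase transition.

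Two cases are not solved exactly here: the trace constraint at positive noise, and unidentified classes outside the regime of Theorem 2. For $N=1$, formula (3) is only a lower bound. We make no efficiency claim for the optimizations (3) and (6), and the decoder used for unidentified classes performs an exhaustive search.

## APPENDIX

### A. Converse in Theorem 1

Since $\Phi$ has orthonormal rows, we may write $y=\Phi(\mathbf x+\sigma\mathbf w')$ with $\mathbf w'$ standard Gaussian. Reveal all classes to the decoder, which can only lower the error, and subtract the conditional means. Temporarily add independent white noise of variance $\nu>0$ to $y$.

Let $\Phi_i$ be the columns acting on patch $i$. Put $\Sigma_i=\Sigma_{C_i}$ and $S_i=\Sigma_i+\sigma^2I$. The conditional covariance of the observation is

$$M=\nu I+\sum_j\Phi_jS_j\Phi_j^T.$$

With $K_i=\Phi_i^TM^{-1}\Phi_i$, the error on patch $i$ is $\operatorname{tr}(\Sigma_i-\Sigma_iK_i\Sigma_i)$. Also,

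$$\sum_i\operatorname{tr}(S_iK_i)=m-\nu\operatorname{tr}M^{-1}\le RN. \tag{9}$$

Define

$$M_i=M-\Phi_iS_i\Phi_i^T,\qquad A_i=(\Phi_i^TM_i^{-1}\Phi_i)^{1/2}.$$

The inversion lemma gives $K_i=A_i(I+A_iS_iA_i)^{-1}A_i$. Thus the error on patch $i$ is $d(\Sigma_i,A_i)$, and the $i$-th summand of (9) is $\rho(\Sigma_i,A_i)$.

In scenario $\mathrm d$, $A_i$ depends only on the other classes, so it is independent of $(C_i,s_i)$. In scenario $\mathrm{ed}$, it depends on the other classes and on $s_1,\dots,s_N$, so it is conditionally independent of $C_i$ given $s_i$.

Choosing $i$ uniformly at random therefore produces a feasible filter in (3). The error per patch is at least $F_e(R,\sigma^2)$. As $\nu\downarrow0$, the Gaussian conditional covariances converge to those without the added noise. Bounded convergence completes the proof. ∎

### B. Achievability in Theorem 1

**Lemma 1.** *For every $\epsilon\in(0,1)$ there is an $m_0$ with the following property. Let $m\ge m_0$, and let $B$ be any matrix with*

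$$\rho:=\operatorname{tr}\big[B^TB(I+B^TB)^{-1}\big]\le(1-\epsilon)m.$$

*Let $Z$ be standard Gaussian with $m$ rows, and let $P$ be the orthogonal projector onto the row space of $ZB$. Then*

$$\mathbb EP\succeq B^TB(I+B^TB)^{-1}.$$

*Proof.* Diagonalize $B^TB$ and discard its null space. The columns of $ZB$ become $\sqrt{\lambda_k}\,g_k$, with $\lambda_k>0$ and independent standard Gaussian $g_k$. Changing the signs of columns shows that $\mathbb EP$ is diagonal.

Let the number of rows be a variable $l$. Let $e_l$ be the expected squared distance from a fresh row to the span of $l$ rows. For $l\ge3$, put $\tau_l=e_{l-1}/(l-2)$. This sequence is nonincreasing.

The entry $P_{kk}$ is the largest squared $k$-th coordinate of a unit vector in the row space. Hence

$$P_{kk}=\frac{\lambda_k}{\lambda_k+\theta_k},\qquad \theta_k=\min_{u:\,u^Tg_k=1}\ \sum_{j\ne k}\lambda_j(u^Tg_j)^2.$$

Condition on $g_k$ and rotate it onto the first axis. Then $\|g_k\|^2\theta_k$ is the squared distance from the first row to the span of the other $l-1$ rows, with column $k$ deleted. Deleting a column cannot increase this distance. Since $\mathbb E\|g_k\|^{-2}=1/(l-2)$, we get $\mathbb E\theta_k\le\tau_l$. Jensen's inequality now gives

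$$\mathbb EP_{kk}\ge\frac{\lambda_k}{\lambda_k+\tau_l},\qquad e_l=\sum_k\lambda_k(1-\mathbb EP_{kk})\le\tau_l\sum_k\frac{\lambda_k}{\lambda_k+\tau_l}. \tag{10}$$

It suffices to prove $\tau_m\le1$. Suppose otherwise. Then $\tau_l>1$ for $3\le l\le m$, and (10) yields

$$\tau_{l+1}\le\tau_l\,\frac{\rho}{l-1}. \tag{11}$$

To start this recursion we use the argument of [14]. Let $q$ be the number of eigenvalues exceeding $m$. Then $q\le\rho+1$, and the remaining eigenvalues sum to at most $(m+1)\rho$.

For $l\ge q+2$, cancel the $q$ large coordinates of a fresh row using the minimum-norm combination of the $l$ given rows. The coefficients are independent of the remaining columns. By the inverse Wishart mean, their expected squared norm is $q/(l-q-1)$. Therefore

$$e_l\le\Big(1+\frac q{l-q-1}\Big)(m+1)\rho\le(m+2)^3.$$

For large $m$, apply (11) from $l=\lceil(1-\epsilon/2)m\rceil+1$ onward. It gives

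$$\tau_m\le(m+2)^3\Big(\frac{1-\epsilon}{1-\epsilon/2}\Big)^{\epsilon m/2-2}<1,$$

a contradiction. ∎

Fix the classes and filters, and let $\boldsymbol\Sigma,\mathbf S,\mathbf A$ be the corresponding block-diagonal matrices. Let the rows of $\Phi$ be an orthonormal basis of the row space of $Z\mathbf A$.

After centering, write $\mathbf x+\sigma\mathbf w'=\mathbf S^{1/2}\xi$ with $\xi$ standard Gaussian. Observing $y$ is equivalent to observing $ZB\xi$, where $B=\mathbf A\mathbf S^{1/2}$. The error covariance of $\mathbf x$ is therefore

$$\boldsymbol\Sigma-\boldsymbol\Sigma(\mathbf S^{1/2})^\dagger P(\mathbf S^{1/2})^\dagger\boldsymbol\Sigma.$$

For $m\ge m_0$, Lemma 1 gives the implication

$$\sum_i\rho(\Sigma_i,A_i)\le(1-\epsilon)m\quad\Longrightarrow\quad \mathbb E_Z[\text{MMSE given the classes}]\le\sum_id(\Sigma_i,A_i). \tag{12}$$

Now take a filter feasible in (3) at a rate $R'<R$, and set $m=\lfloor RN\rfloor$. Generate the $A_i$ independently from shared randomness, also using $s_i$ in scenario $\mathrm{ed}$. By the law of large numbers, the hypothesis of (12) holds w.h.p. for a small fixed $\epsilon$. When it fails, the error is at most $N\max_c\operatorname{tr}\Sigma_c$.

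A decoder that knows the classes thus achieves $F_e(R',\sigma^2)$ asymptotically. Let $R'\uparrow R$. If $H(C|s)=0$, the actual decoder knows the classes, which proves Theorem 1. ∎

### C. Proof of Corollary 1

Let $a$ be the threshold and put $\beta=a^2/(a+\sigma^2)$. The matrix $X=S^{1/2}KS^{1/2}$ satisfies $0\preceq X\preceq I$, and

$$d+\beta\rho=\operatorname{tr}\Sigma-\operatorname{tr}\big[(\Sigma^2S^{-1}-\beta I)X\big].$$

For class $c$, the unique minimizer over $0\preceq X\preceq I$ is the projector onto $V_c$. Taking $T$ to be that projector attains the minimum, with $\rho=\dim V_c$. This gives $D_{\mathrm{ed}}$, and gives $D_{\mathrm d}=D_{\mathrm{ed}}$ when the $V_c$ coincide.

Conversely, $D_{\mathrm d}+\beta R\ge\min_{0\preceq T\preceq I}\mathbb E[d+\beta\rho]$, and the minimum exists by compactness. If $D_{\mathrm d}=D_{\mathrm{ed}}$, a single $T$ must attain the minimum for every class. Then $\operatorname{range}K=V_c$ for every $c$. By (4), $\operatorname{range}K=\operatorname{range}T$, so the $V_c$ coincide. ∎

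### D. Selection from a list

**Lemma 2.** *Suppose the decoder has a nonempty list of at most $e^{hN}$ vectors. It observes $y'=\gamma Z'\mathbf x+\sigma w''$, where $Z'$ has $k=\lfloor\kappa N\rfloor$ rows. Here $Z'$ and $w''$ are independent and standard Gaussian, and are independent of $\mathbf x$ and the list. Put $V(v)=\gamma^2\|\mathbf x-v\|^2+\sigma^2$.*

*If $t>1$ and $\log t+1/t-1>2h/\kappa$, then the list element $\hat v$ minimizing $\|y'-\gamma Z'v\|$ satisfies $V(\hat v)\le t\min_vV(v)$ w.h.p.*

*Proof.* Condition on $\mathbf x$ and the list. The squared residual of $v$ has the law of $V(v)\chi_k^2$. If $V_{\min}=0$, the claim holds almost surely.

Otherwise, choose $t'\in(1,t)$ satisfying the same strict inequality. The best element has squared residual at most $kV_{\min}t/t'$ w.h.p. By the Chernoff bound, an element with $V>tV_{\min}$ has such a small residual with probability at most

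$$\Pr(\chi_k^2\le k/t')\le e^{-k(\log t'+1/t'-1)/2}.$$

A union bound finishes the proof. ∎

Below, the final estimate is projected onto the ball of radius $b\sqrt N$, where $b^2>\mathbb E\|x\|^2$. This ball contains $\mathbf x$ w.h.p., in which case projection does not increase the error. Since $\|\mathbf x\|^2/N$ is uniformly integrable, events of vanishing probability contribute only $o(N)$ to the mean-squared error.

### E. Proof of Theorem 2

*Regularization.* For $0\preceq T\preceq I$ and $\epsilon>0$, let $T'=(T+\epsilon I)/(1+2\epsilon)$. If $\sigma^2\le\epsilon\lambda_*$, then

$$(U^TT'U)^{-1}\preceq(1+2\epsilon)W_\sigma,\qquad T'-T'^2=\frac{T-T^2+(\epsilon+\epsilon^2)I}{(1+2\epsilon)^2}.$$

With $\rho$ as in (5), it follows that

$$z(U,T')\le(1+2\epsilon)\operatorname{tr}W_\sigma,\qquad \varrho(U,T')\le\rho+\epsilon(n+\operatorname{tr}W_\sigma). \tag{13}$$

For $T\succ0$ this also holds at $\sigma=0$, with $z(U,T)$ and $\varrho(U,T)$ in place of $\operatorname{tr}W_\sigma$ and $\rho$.

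*Lower bound in (8).* Suppose $a=\liminf_{\sigma\to0}F_e(R,\sigma^2)/\sigma^2$ is finite. Choose $\sigma^2\le\epsilon\lambda_*$ and a feasible filter with $\mathbb E\operatorname{tr}W_\sigma\le a+\epsilon$. By (13),

$$\zeta_e\big(R+\epsilon(n+a+\epsilon)\big)\le(1+2\epsilon)(a+\epsilon).$$

Continuity gives $\zeta_e(R)\le a$. The lower bound follows because $D_e\ge F_e$.

*A kernel for known supports.* Fix $\eta\in(0,1)$. Apply (13) at $\sigma=0$ to a near-minimizer of (6) at a rate slightly below $R$. This gives a random $T$, with spectrum uniformly bounded away from 0 and 1, and numbers $R_1,\kappa>0$ such that

$$\mathbb Ez\le\zeta_e(R)+\eta,\qquad \mathbb E\varrho<R_1,\qquad R_1+2\kappa\le R.$$

Construct a kernel $\Psi$ as in Appendix B, using $m=\lfloor R_1N\rfloor$ and $A_i=(T_i(I-T_i)^{-1})^{1/2}$. Put $\mathbf U=\operatorname{diag}(U_{C_i})$.

Apply (12) with unit noise and covariances $aU_{C_i}U_{C_i}^T$. By (5), we have $\rho\le\varrho$ and $d\le z$ for every $a>0$. Let $a\to\infty$ and use monotone convergence. On the high-probability event $\sum_i\varrho(U_{C_i},T_i)\le(1-\epsilon)m$, for a small fixed $\epsilon$, we obtain

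$$\mathbb E_Z\operatorname{tr}(\mathbf U^T\Psi^T\Psi\mathbf U)^{-1}\le\sum_iz(U_{C_i},T_i). \tag{14}$$

We also use the following bound [15]. The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie in $[\sqrt p-\sqrt q-u,\ \sqrt p+\sqrt q+u]$ with probability at least $1-2e^{-u^2/2}$.

For any $v$, we have $\|\Psi v\|\ge\|Z\mathbf Av\|/\|Z\mathbf A\|$. The matrix $\mathbf A$ has bounded condition number. The space $\operatorname{range}(\mathbf A\mathbf U)$ is independent of $Z$ and has dimension $(\bar r+o(1))N$ w.h.p., where $\bar r<R_1$. Hence the least singular value of $\Psi\mathbf U$ exceeds a positive constant w.h.p.

The full kernel stacks three matrices:

$$\sqrt{1-\eta}\,\Psi,\qquad \gamma Z',\qquad \gamma Z''.$$

Here $Z',Z''$ are independent standard Gaussian matrices with $\lfloor\kappa N\rfloor$ rows, and $\gamma^2=c_0/N$. For a small $c_0=c_0(\eta,n,\kappa)>0$, the stacked kernel has norm at most one w.h.p. Otherwise we replace it by zero.

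Let $\mathcal A_c(s)=\mu_c(s)+\operatorname{range}\Sigma_c$. For each sequence of candidate supports $\mathcal A_{c_i}(s_i)$, form the least-squares estimate on their product from the first group of measurements. Choose the one of minimum norm if it is not unique.

Let $Q$ be the squared error of this estimate for the true supports. On the event used in (14), its expectation is at most $N\sigma^2\mathbb Ez/(1-\eta)$. The singular value bound also gives $Q\le c_1\sigma^2N$ w.h.p., with $c_1$ independent of $\sigma$.

*First selection.* Apply Lemma 2 with $Z'$ to all of the at most $J^N$ estimates, using a sufficiently large fixed $t$. This yields $\tilde{\mathbf x}$ with

$$\|\tilde{\mathbf x}-\mathbf x\|^2\le c_2\sigma^2N\quad\text{w.h.p.},$$

where $c_2$ is independent of $\sigma$.

For each patch, choose a candidate support of least dimension among those within distance $\sqrt\sigma$ of $\tilde x_i$. Choose arbitrarily if there is none. The choice is correct whenever both of the following hold:

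1. $\|\tilde x_i-x_i\|\le\sqrt\sigma$.
2. The patch $x_i$ is farther than $2\sqrt\sigma$ from every candidate that differs from its true support and has no larger dimension.

W.h.p., the first condition fails for at most $c_2\sigma N$ patches. A candidate in the second condition does not contain the true support, so it almost surely does not contain $x_i$. The probability $p(\sigma)$ that the second condition fails therefore tends to zero with $\sigma$. By the law of large numbers, w.h.p. the fraction of wrong supports is at most

$$\alpha(\sigma)=(c_2+1)\sigma+p(\sigma),$$

which tends to zero as $\sigma\to0$.

*Second selection.* List the least-squares estimates for all support sequences that differ from the chosen one in at most $\alpha N$ places. This list contains the true-support estimate w.h.p. For $\alpha\le1/2$, its size is at most $e^{hN}$, where

$$h=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+\alpha\log J.$$

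Fix any $t>1$. For small $\sigma$, Lemma 2 applies with $Z''$ and this $t$. It gives squared error at most $tQ+(t-1)\sigma^2N/c_0$ w.h.p. Letting $N\to\infty$ and then $\sigma\to0$,

$$\limsup_{\sigma\to0}\frac{D_e(R,\sigma^2)}{\sigma^2}\le\frac{t(\zeta_e(R)+\eta)}{1-\eta}+\frac{t-1}{c_0}.$$

Let $t\downarrow1$ and then $\eta\downarrow0$. This proves (8).

*The threshold.* Even with known classes and no noise, $m$ measurements leave an error of at least $\lambda_*(\sum_ir_{C_i}-m)$. Thus $D_e\ge\lambda_*(\bar r-R)$. The limit of $D_e$ as $\sigma\to0$ is finite and convex in $R$, and by (8) it vanishes for $R>\bar r$. By continuity, it also vanishes at $\bar r$. ∎

### F. Proof of Theorem 3

*(a)* At zero noise, the normalization of the kernel is irrelevant. Use the rate-$R$ kernel of Appendix B, whose error per patch with known classes approaches $F_e(R,0)$.

For $h>H(C|s)$, at most $e^{hN}$ class sequences have conditional probability at least $e^{-hN}$ given the side information. The true sequence is among them w.h.p. List their Gaussian conditional-mean estimates and apply Lemma 2 with $\lfloor\kappa N\rfloor$ further measurements.

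Any factor larger than $t$ is allowed when $h$ is close enough to $H(C|s)$. This proves the first inequality. The second is Theorem 1.

*(b)* Removing noise can only help, and orthonormal kernels satisfy the trace constraint. By Theorem 1,

$$F_{\mathrm d}(R,0)\le D^{\mathrm{tr}}(R,\sigma^2)\le F_{\mathrm d}(R,\sigma^2).$$

The functions in (2) are bounded and continuous in $\sigma$. A filter feasible at zero noise and a rate $R'<R$ is therefore feasible at rate $R$ for small $\sigma$, and its distortion converges. Letting $R'\uparrow R$ proves the limit.

For $L\le D^{\mathrm{tr}}$, repeat Appendix A with $S_i=\Sigma_i$ and $\nu=\sigma^2$, so that $M$ is the actual measurement covariance. Since $M_i\succeq\sigma^2I$,

$$\sigma^2\sum_i\|A_i\|_F^2\le\|\Phi\|_F^2\le RN.$$

The resulting filter is thus feasible for $L$.

For the other inequality, take a filter feasible for $L$ at a rate $R'<R$. We may assume it is bounded: replacing very large filters by zero preserves both constraints and changes the distortion arbitrarily little. Put

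$$m=\lfloor2RN\rfloor,\qquad \nu=RN,\qquad \Phi=\sigma Z\mathbf A/\sqrt\nu.$$

Then $\|\Phi\|_F^2/m\to\sigma^2\mathbb E\|A\|_F^2/R<1$ in probability, so the trace constraint holds w.h.p. Use the zero kernel when it fails.

The observation is equivalent to $Z\mathbf A\mathbf x+\sqrt\nu\,w$. Apply Lemma 1 to

$$B=\operatorname{diag}\big(\mathbf A\boldsymbol\Sigma^{1/2},\ \sqrt{\nu/q}\,I_q\big).$$

Its degrees of freedom are at most $\sum_i\rho_0(\Sigma_i,A_i)+\nu$. W.h.p. this is at most $(1-\epsilon)m$ for a small fixed $\epsilon$, uniformly in $q$. As in (12), the expected error on $\mathbf x$ is then at most $\sum_id_0(\Sigma_i,A_i)$.

The last $q$ Gaussian columns, denoted $Z_q$, contribute noise with covariance $(\nu/q)Z_qZ_q^T$. This tends almost surely to $\nu I$ as $q\to\infty$. By bounded convergence, the same error bound holds for our observation.

Hence $D^{\mathrm{tr}}(2R,\sigma^2)\le L(R',\sigma^2)$. Since $L$ is convex in $R$, we may let $R'\uparrow R$. ∎
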